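# The Exact Asymptotic Coverage of Data Fission

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Data fission (Leiner et al. 2025) turns one response vector into two noisy copies, one for choosing a target and one for inference about it. With Gaussian errors of known variance the copies are independent, so selection can be ignored; this case goes back to Tian and Taylor (2018) and Rasines and Young (2023). With other errors the copies are only uncorrelated.

How much coverage can a selection rule destroy by exploiting the remaining dependence? We determine this loss for fixed-design regression. Let $X\in\mathbb R^{n\times p}$ be nonrandom with rank $p$, let $H=X(X^TX)^{-1}X^T$, and suppose that

$$Y=\mu+\epsilon,\qquad \epsilon_1,\dots,\epsilon_n\overset{\rm iid}{\sim}F,\qquad \mathbb E\epsilon_i=0,\quad \operatorname{var}(\epsilon_i)=\sigma^2>0. \tag{1}$$

The quantities $p,X,\mu$ may change with $n$. The law $F$, the tuning parameter $\tau>0$ and the level $\alpha\in(0,1)$ are fixed. Given a variance estimate $\hat\sigma^2$, the procedure runs as follows.

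- Step 1. Draw $Z\sim N(0,I_n)$ independently of $(Y,\hat\sigma)$.
- Step 2. Form $f(Y)=Y+\tau\hat\sigma Z$ and $g(Y)=Y-\tau^{-1}\hat\sigma Z$.
- Step 3. Apply a *selection rule*, meaning any measurable map that sends $X^Tf(Y)$ to a nonzero vector $\eta$ in the column span of $X$.
- Step 4. Report the interval $[\eta^Tg(Y)\pm z\sqrt{1+\tau^{-2}}\,\hat\sigma\|\eta\|]$ for $\eta^T\mu$, where $z=\Phi^{-1}(1-\alpha/2)$.

For example, Step 3 may run the LASSO or forward stepwise selection and then pick a coefficient of the selected model. Write $e_\eta$ for the indicator that the interval covers its target. We study the worst-case coverage over all selection rules,

$$c_n=\inf_\eta\,\mathbb E[e_\eta]. \tag{2}$$

The closest earlier result is Theorem 2.1 of Lei (2025). It gives coverage at least $1-\alpha+o(1)$ when $\eta$ is determined by a selected subset of variables, $\hat\sigma^2=\sigma^2+o_{\mathbb P}(p^{-1/2})$, and

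$$p\Big(\max_iH_{ii}+n\max_{i\ne j}H_{ij}^2\Big)\to0. \tag{3}$$

Its proof rests on the entropic central limit theorem of Bubeck and Ganguly (2018), so $F$ must have a spectral gap and finite Kullback–Leibler divergence from the normal law. Condition (3) allows $p=o(\sqrt{n/\log n})$ for designs with iid sub-Gaussian entries and $p=o(n^{1/3})$ for balanced one-way layouts. Rasines and Young (2023) treat convex selection events whose probability is not too small. Perry, Panigrahi, and Witten (2026) treat penalized M-estimators, with coverage theorems for fixed $p$. All of these results give sufficient conditions.

We find the asymptotic value of $c_n$ (Theorem 2.1):

$$c_n=\Phi(z-b_n)-\Phi(-z-b_n)+o(1),$$

where $b_n$ is an explicit function of the cumulants of $F$ and the power sums $\sum_{i,j}H_{ij}^r$. Data fission is therefore valid for all selection rules if and only if $b_n\to0$. The errors may be discrete and need only finitely many moments. We also find the conditional coverage of each rule (Theorem 2.2), and show that the criterion remains necessary for targets determined by a selected subset (Theorem 2.3). For iid sub-Gaussian designs, the worst-case coverage falls from $1-\alpha$ to zero at $p\asymp n^{1-1/k}$, where $k\ge3$ is the order of the first nonzero higher cumulant of $F$. For skewed errors this threshold is $n^{2/3}$.

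The argument expands the score of a Gaussian-smoothed vector in Hermite polynomials, an idea used by Ledoux, Nourdin, and Peccati (2015), Bonis (2020) and Fathi (2021) to bound distances to normality. We combine it with the cumulant expansion of Barbour (1986). The additional work is to control the remainder through leverages and to identify the score itself when it does not vanish. Appendix A contains the main proofs and Appendix B the supporting calculations.

## 2. Main Results

Our first assumption concerns the variance estimate.

**Assumption 2.1.** There is a deterministic sequence $\sigma_n\to\sigma$ with $\sqrt p\,(\hat\sigma^2-\sigma_n^2)=o_{\mathbb P}(1)$.

Consider the residual estimator

$$\hat\sigma^2=\|(I-H)Y\|^2/(n-p). \tag{4}$$

If $\mathbb E\epsilon_i^4<\infty$, $p=o(n)$ and $\|(I-H)\mu\|^2=o(n)$, its variance is $O(1/n)$. Assumption 2.1 then holds with $\sigma_n^2=\sigma^2+\|(I-H)\mu\|^2/(n-p)$.

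As in Lemma 2.1 of Lei (2025), we can replace $\hat\sigma$ by its deterministic counterpart.

**Lemma 2.1.** *Under Assumption 2.1, replacing $\hat\sigma$ by $\sigma_n$ in Step 2 changes the law of $(X^Tf(Y),X^Tg(Y))$ by $o(1)$ in total variation.*

### 2.1. Exact Coverage for General Selection Rules

Let $h_i=H_{ii}$ and $h_*=\max_ih_i$, and let $\kappa_r$ be the $r$th cumulant of $F$.

**Assumption 2.2.** We have $h_*\to0$. There is an integer $K\ge2$ such that $\mathbb E\epsilon_i^{2K}<\infty$ and at least one of the following holds:

(a) $\sum_ih_i^K=O(1)$;

(b) $K\ge4$ is even and $\kappa_K\neq0$.

The condition $h_*\to0$ is needed for asymptotic normality of all least squares contrasts with non-Gaussian errors, even without selection (Huber 1973). Option (b) places no other restriction on the design, and every non-Gaussian $F$ with all moments finite satisfies it for some $K$. Indeed, if all even cumulants beyond the second vanished, $\epsilon_1-\epsilon_2$ would have Gaussian moments and hence be Gaussian. By Cramér's theorem, $F$ would be Gaussian too.

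Define

$$\delta_2=\frac{\sigma^2}{\sigma_n^2}-1,\qquad \delta_r=\frac{\kappa_r}{\sigma_n^r}\quad(r\ge3),\qquad S_r=\sum_{i,j}(H_{ij})^r .$$

Each $S_r$ is nonnegative by the Schur product theorem, and $S_2=p$. Put

$$b_n^2=\tau^2\sum_{r=2}^{K+1}\frac{\delta_r^2\,S_r}{(r-1)!\,(1+\tau^2)^r},\qquad \Psi(b)=\Phi(z-b)-\Phi(-z-b), \tag{5}$$

with $b_n\ge0$. The function $\Psi$ is even and decreases strictly from $1-\alpha$ to $0$ on $[0,\infty)$.

**Theorem 2.1.** *Under Assumptions 2.1 and 2.2,*

$$c_n=\Psi(b_n)+o(1). \tag{6}$$

*In particular, $c_n\ge1-\alpha+o(1)$ if and only if*

$$\sqrt p\,(\sigma_n^2-\sigma^2)\to0\qquad\text{and}\qquad \kappa_r^2S_r\to0\quad\text{for }3\le r\le K+1. \tag{7}$$

Thus a variance bias of order $p^{-1/2}$ already costs coverage, even when the bias is upward. Now take $\sigma_n=\sigma$, and suppose that $F$ has eight moments and $\kappa_4\ne0$. Since $S_5\le h_*S_4$, criterion (7) becomes $S_3+S_4\to0$ if $\kappa_3\neq0$, and $S_4\to0$ if $\kappa_3=0$.

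The next theorem explains (6). Given the selection data, the inference data behave like a Gaussian vector with a bias of length $b_n$. To write down this bias, let

$$\rho=(1+\tau^2)^{-1/2},\qquad w=\rho H(f(Y)-\mu)/\sigma_n,\qquad w^{[j]}_i=h_i^{j/2}\,\mathrm{He}_j(w_i/\sqrt{h_i}),$$

where $\mathrm{He}_j$ is the $j$th probabilists' Hermite polynomial, and $w_i^{[j]}=0$ if $h_i=0$. Set

$$\beta_n=\tau\sum_{r=2}^{K+1}\frac{\delta_r\rho^r}{(r-1)!}\,Hw^{[r-1]}.$$

**Theorem 2.2.** *Under Assumptions 2.1 and 2.2, if $b_n=O(1)$, then $\|\beta_n\|=b_n+o_{\mathbb P}(1)$ and*

$$\sup_\eta\,\mathbb E\left|\,\mathbb E[e_\eta\mid X^Tf(Y)]-\Psi\!\left(\frac{\eta^T\beta_n}{\|\eta\|}\right)\right|\to0. \tag{8}$$

Since $\sum_jH_{ij}^2=h_i$ and $|H_{ij}|\le(h_i+h_j)/2\le 1$, we have $\sum_ih_i^3\le\sum_{i,j}|H_{ij}|^3\le\sum_ih_i^2$, and the middle sum bounds both $S_3$ and $S_4$. Taking $K=2$ or $K=3$ gives conditions that do not involve the cumulants.

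**Corollary 2.1.** *Let Assumption 2.1 hold with $\sigma_n=\sigma$. Suppose that either*

*(i) $\mathbb E\epsilon_i^4<\infty$ and $\sum_ih_i^2\to0$, or*

*(ii) $\mathbb E\epsilon_i^6<\infty$ and $\sum_{i,j}|H_{ij}|^3\to0$.*

*Then $\sup_\eta\mathbb E\big|\mathbb E[e_\eta\mid X^Tf(Y)]-(1-\alpha)\big|\to0$.*

For fixed $F$ and $\tau$, part (i) already contains Theorem 2.1 of Lei (2025). A spectral gap implies that all moments are finite, and (3) implies $\sum_ih_i^2\le ph_*\to0$.

Formula (6) also gives the adjustment that restores validity at the critical dimension.

**Corollary 2.2.** *Suppose that $H\mu=\mu$, $\hat\sigma^2$ is given by (4), $\mathbb E\epsilon_i^6<\infty$, $h_*\to0$ and $\sum_{i,j}|H_{ij}|^3=O(1)$. Let $\hat\kappa_3$ be the average cubed residual, and put*

$$\hat b^2=\frac{\tau^2\hat\kappa_3^2S_3}{2(1+\tau^2)^3\hat\sigma^6}.$$

*If $z$ in Step 4 is replaced by the solution $\hat z$ of $\Phi(\hat z-\hat b)-\Phi(-\hat z-\hat b)=1-\alpha$, the worst-case coverage converges to exactly $1-\alpha$.*

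**Remark 2.1.** The moment order $2K$ cannot be lowered under option (a). For every $K\geq2$ and $q<2K$, Appendix B.2 gives an example with $\mathbb E|\epsilon_i|^q<\infty$, $h_*\to0$, $\sum_ih_i^K=1$ and $b_n=0$, in which $c_n\to0$.

### 2.2. Coverage for Restricted Selection Rules

The infimum in (2) is attained asymptotically by pointing $\eta$ along a bias vector. Such a rule is tailored to $(\mu,F)$ and can take infinitely many values. One might hope for a weaker criterion when $\eta=\eta_M$ is determined by a selected subset $M\subset\{1,\dots,p\}$, as in Lei (2025). The next theorem shows that the criterion does not change. Its construction adapts the unfavorable designs of Berk et al. (2013).

**Theorem 2.3.** *Under Assumptions 2.1 and 2.2, there exist a nonrandom $\tilde X\in\mathbb R^{n\times p}$ with the same column span as $X$, and a subset $M$ selected from $X^Tf(Y)$, with the following property. If $\eta_M^T\mu$ is the coefficient of the last selected variable in the regression of $\mu$ on $\tilde X_M$, then*

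$$\mathbb E[e_{\eta_M}]\le\Psi(b_n/\sqrt\pi)+o(1).$$

*Hence (7) is also necessary and sufficient for validity over all rules of the form $\eta=\eta_M$.*

This theorem concerns the worst rule in the class. A particular rule may do better, and (8) gives its coverage when $b_n$ is bounded.

We finish by evaluating the criterion for two designs. In both, $p=o(n)$, $H\mu=\mu$, and $\hat\sigma^2$ is given by (4). Let $k\ge3$ be the smallest order with $\kappa_k\ne0$, and write

$$b(\lambda)=\left\{\frac{\tau^2\kappa_k^2\,\lambda}{(k-1)!\,(1+\tau^2)^k\sigma^{2k}}\right\}^{1/2}.$$

**Example 1.** Let $X$ be a realization of a matrix with iid entries from a fixed, centered, unit-variance sub-Gaussian law. Assume $\mathbb E\epsilon_i^{2k}<\infty$. Appendix B.1 shows that, in probability over $X$,

$$c_n\to1-\alpha\quad\text{if }p/n^{1-1/k}\to0,\qquad c_n\to0\quad\text{if }p/n^{1-1/k}\to\infty.$$

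If $p^k/n^{k-1}\to\lambda\in(0,\infty)$, and either $k\ge4$ or the entries of $X$ are symmetrically distributed, then $c_n\to\Psi(b(\lambda))$. The threshold is $n^{2/3}$ for centered exponential errors and $n^{3/4}$ for Laplace, uniform or Rademacher errors.

**Example 2.** In a one-way layout with $p$ groups of equal size, $S_k=\sum_ih_i^{k-1}=p^{k-1}/n^{k-2}$. Assume $\mathbb E\epsilon_i^{2k-2}<\infty$ and take $K=k-1$. If $p^{k-1}/n^{k-2}\to\lambda<\infty$, then $c_n\to\Psi(b(\lambda))$. If this ratio diverges, rules that use only some of the groups realize every finite $\lambda$, so $c_n\to0$. For skewed errors the threshold is $p\asymp\sqrt n$. The two examples have leverages of the same typical size, so the off-diagonal entries of $H$ are an essential part of the criterion.

## Appendix A. Proofs

### A.1. Notation and Proof of Lemma 2.1

Constants $C$ do not depend on $n$ or on the selection rule. We take $n$ large enough that $\sigma^2/2\le\sigma_n^2\le2\sigma^2$. For $s\in(0,1)$, write $\bar s=\sqrt{1-s^2}$, so that $\bar\rho=\tau\rho$. Let $\gamma$ and $\varphi$ be the standard Gaussian measure and density on $\mathbb R^p$.

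Write $H=QQ^T$ with $Q^TQ=I_p$, and let $q_i^T$ be the rows of $Q$. Then $H_{ij}=q_i^Tq_j$ and $\sum_iq_iq_i^T=I_p$. Consequently, for real numbers $a_i$,

$$\Big\|\sum_ia_iq_iq_i^T\Big\|_{\rm op}\le\max_i|a_i|. \tag{9}$$

Indices with $h_i=0$ contribute nothing and are omitted. Put

$$\xi=\epsilon/\sigma_n,\qquad A=Q^T\xi,\qquad G=Q^TZ,\qquad W=\rho A+\bar\rho G,\qquad V=\bar\rho A-\rho G.$$

Define $\hat W,\hat V$ in the same way with $(\hat\sigma/\sigma_n)G$ in place of $G$. Then

$$\hat W=\frac{Q^T(f(Y)-\mu)}{\sigma_n\sqrt{1+\tau^2}},\qquad \hat V=\frac{Q^T(g(Y)-\mu)}{\sigma_n\sqrt{1+\tau^{-2}}}.$$

The vectors $\hat W$ and $X^Tf(Y)$ determine each other. A selection rule therefore corresponds to a measurable field $u$ of unit vectors through $\eta/\|\eta\|=Qu(\hat W)$, and

$$e_\eta=1\{|u(\hat W)^T\hat V|\le z\hat\sigma/\sigma_n\}. \tag{10}$$

*Proof of Lemma 2.1.* The Kullback–Leibler divergence of $N(0,aI_p)$ from $N(0,I_p)$ is $p(a-1-\log a)/2$, which is at most $p(a-1)^2/2$ for $a\ge1/2$. By Pinsker's inequality, their total variation distance is at most $2\sqrt p\,|a-1|$. This bound is trivial for $a<1/2$. Conditioning on $(Y,\hat\sigma)$ gives

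$$d_{\rm TV}\big((\hat W,\hat V),(W,V)\big)\le\mathbb E\min\{1,\,2\sqrt p\,|\hat\sigma^2/\sigma_n^2-1|\}\to0.\qquad\square$$

Next, let $D_i=q_i^T\nabla$ and define

$$\mathrm{He}_{j,i}(x)=h_i^{j/2}\mathrm{He}_j(q_i^Tx/\sqrt{h_i}),\qquad P_r(x)=\sum_iq_i\mathrm{He}_{r-1,i}(x),\qquad m(x)=\sqrt{h_*}+\max_i|q_i^Tx|.$$

We use the standard Hermite relations

$$(-D_i)^j\varphi=\mathrm{He}_{j,i}\,\varphi,\qquad \nabla\mathrm{He}_{j,i}=j\,\mathrm{He}_{j-1,i}\,q_i,\qquad |\mathrm{He}_{j,i}(x)|\le Cm(x)^j, \tag{11}$$

$$\mathbb E[\mathrm{He}_{j,i}(G)\mathrm{He}_{l,i'}(G)]=j!\,H_{ii'}^j1\{j=l\},\qquad \mathbb E\,\mathrm{He}_{j,i}(sx+\bar sG)=s^j\mathrm{He}_{j,i}(x). \tag{12}$$

In particular, the $P_r(G)$ are orthogonal in $L^2$, and $\mathbb E\|P_r(G)\|^2=(r-1)!\,S_r$. Finally, set

$$\pi_s=\sum_{r=2}^{K+1}\frac{\delta_rs^r}{(r-1)!}P_r,\qquad \beta=\tau\pi_\rho.$$

Then $\beta_n=Q\beta(\hat W)$ and $\mathbb E\|\beta(G)\|^2=b_n^2$.

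### A.2. The Score of the Smoothed Errors

In Sections A.2 and A.3 we impose Assumptions 2.1 and 2.2 together with $b_n=O(1)$. Option (b) then implies option (a), because $\sum_ih_i^K\le S_K$ for even $K$. Hence

$$h_*\to0,\qquad \delta_2\to0,\qquad \sum_ih_i^K=O(1),\qquad \sum_{r=2}^{K+1}\delta_r^2S_r=O(1). \tag{13}$$

For each integer $l>K$, we have $\mathbb E\max_i|q_i^TG|^{2l}\le C_l\sum_ih_i^l\to0$. It follows that

$$\mathbb E\,m(G)^j\to0\quad\text{for every }j\ge1. \tag{14}$$

Fix $s\in(0,1)$. Write the density of $B_s=sA+\bar sG$ as $L_s\varphi$, and let $\zeta_s=\nabla\log L_s$. This density is a Gaussian convolution, so it is positive, and it and all its derivatives are bounded. For each fixed $n$, therefore, $L_s$ and its derivatives are bounded by polynomial multiples of $e^{\|x\|^2/2}$. This justifies the differentiations under the integral and the integration by parts involving $L_s$ below.

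**Lemma A.1.** *We have*

$$\zeta_s(B_s)=\sum_{r=2}^{K+1}\frac{\delta_rs^r}{(r-1)!\,\bar s^{\,r-1}}\,\mathbb E[P_r(G)\mid B_s]+R,\qquad \mathbb E\|R\|\to0.$$

*Proof.* Write $B=B_s$. Since $R$ is a function of $B$, it suffices to bound $\mathbb E[R^Tv(B)]$ uniformly over measurable $v:\mathbb R^p\to\mathbb R^p$ with $\|v\|\le1$. Differentiating the density of $B$ gives

$$\zeta_s(B)=\mathbb E[B-G/\bar s\mid B]=\mathbb E[sA-(s^2/\bar s)G\mid B].$$

Let $B^{i,x}$ denote $B$ with $\xi_i$ replaced by the number $x$, and put $\ell_i(x)=\mathbb E[q_i^Tv(B^{i,x})]$. Differentiating the Gaussian density shows that $\ell_i$ is smooth, with

$$\ell_i^{(j)}(x)=(s/\bar s)^j\,\mathbb E[\mathrm{He}_{j,i}(G)\,q_i^Tv(B^{i,x})]. \tag{15}$$

By independence and the identity $P_2(G)=G$,

$$\mathbb E[R^Tv(B)]=s\sum_i\mathcal R(\ell_i),\qquad 
\mathcal R(\ell)=\mathbb E[\xi_1\ell(\xi_1)]-\sum_{j=1}^{K}\frac{\kappa_{j+1}}{j!\,\sigma_n^{j+1}}\mathbb E\,\ell^{(j)}(\xi_1).$$

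The moment–cumulant recursion says that $\mathcal R$ vanishes on polynomials of degree at most $K$.

Let $\omega_i^2=\mathbb E(q_i^Tv(B))^2$, so that $\sum_i\omega_i^2\le1$. We claim that, for $0\le j\le K+1$,

$$|\ell_i^{(j)}(x)|\le Ch_i^{(j+1)/2}\quad\text{for all }x,\qquad |\ell_i^{(j)}(x)|\le Ch_i^{j/2}\omega_i\quad\text{for }|x|\le h_i^{-1/2}. \tag{16}$$

The first bound follows from (15) and $|q_i^Tv|\le\sqrt{h_i}$. For the second, take $|y|\le2$ and set $a=(s/\bar s)(x-y)q_i$, so that $\|a\|\le3s/\bar s$. Translating $G$ in (15) gives

$$\ell_i^{(j)}(x)=(s/\bar s)^j\,\mathbb E\big[\mathrm{He}_{j,i}(G-a)\,e^{a^TG-\|a\|^2/2}\,q_i^Tv(B^{i,y})\big].$$

By the Cauchy–Schwarz inequality, $\ell_i^{(j)}(x)^2\le Ch_i^j\,\mathbb E(q_i^Tv(B^{i,y}))^2$. Integrate over $y\in[-2,2]$ against the law of $\xi_i$. This interval has probability at least $1/2$, which proves (16).

Let $\tilde\ell_i$ be $\ell_i$ minus its Taylor polynomial of degree $K$ at zero, so that $\mathcal R(\ell_i)=\mathcal R(\tilde\ell_i)$. For $|x|\le h_i^{-1/2}$, Taylor's theorem and the second bound in (16) give

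$$|x\tilde\ell_i(x)|+\sum_{j=1}^K|\tilde\ell_i^{(j)}(x)|\le Ch_i^{(K+1)/2}\omega_i(1+|x|^{K+2}).$$

For $|x|>h_i^{-1/2}$, the first bound gives $|\tilde\ell_i^{(j)}(x)|\le Ch_i^{(j+1)/2}(\sqrt{h_i}|x|)^{K-j}$ for $0\le j\le K$. The left side of the last display is then at most $Ch_i^Kx^{2K}$. Since $K+2\le2K$, taking expectations, summing over $i$ and applying the Cauchy–Schwarz inequality yields

$$\mathbb E\|R\|\le C\Big(\sum_ih_i^{K+1}\Big)^{1/2}+C\,\mathbb E\big[\xi_1^{2K}1\{|\xi_1|>h_*^{-1/2}\}\big]\sum_ih_i^K.$$

Both terms tend to zero by (13) and $\mathbb E\epsilon_1^{2K}<\infty$. $\square$

**Lemma A.2.** *For each fixed $s\in(0,1)$:*

*(i) the sequence $\|\zeta_s(B_s)\|$ is uniformly integrable;*

*(ii) $\sup_n\int(L_s-t)_+\,d\gamma\to0$ as $t\to\infty$;*

*(iii) $\|\zeta_s(B_s)-\pi_s(B_s)\|=o_{\mathbb P}(1)$.*

Since $\mathbb P(B_s\in E)\le t\gamma(E)+\int(L_s-t)_+d\gamma$, part (ii) gives *contiguity*: if $\gamma(E_n)\to0$, then $\mathbb P(B_s\in E_n)\to0$.

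*Proof.* (i) The sum in Lemma A.1 is bounded in $L^2$, by (12), (13) and Jensen's inequality. The remainder tends to zero in $L^1$.

(ii) Let $J=\Phi'\circ\Phi^{-1}$. The coarea formula and the Gaussian isoperimetric inequality (see Ledoux 1996) give

$$\int_0^\infty J(\gamma(L_s>y))\,dy\le\int\|\nabla L_s\|\,d\gamma=\mathbb E\|\zeta_s(B_s)\|\le C.$$

The ratio $J(a)/a$ is decreasing and tends to infinity as $a\downarrow0$. For $y\ge t>1$, Markov's inequality gives $\gamma(L_s>y)\le1/t$. Therefore

$$\int(L_s-t)_+\,d\gamma=\int_t^\infty\gamma(L_s>y)\,dy\le\frac{C}{tJ(1/t)},$$

which proves (ii).

(iii) We compare the sum in Lemma A.1 with $\pi_s(B)$ term by term, where $B=B_s$. For $r=2$, we have $\mathbb E[G\mid B]/\bar s-B=-\zeta_s(B)$. This term is negligible because $\delta_2\to0$.

For $r\ge3$, put $d=r-1$. By (11) and Leibniz's rule,

$$\bar s^{\,-d}\,\mathbb E[\mathrm{He}_{d,i}(G)\mid B]=\frac{(-D_i)^d(L_s\varphi)}{L_s\varphi}(B)=\sum_{j=0}^d\binom dj\mathrm{He}_{d-j,i}(B)\frac{(-D_i)^jL_s}{L_s}(B). \tag{17}$$

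Let $\theta=\sqrt s$. To evaluate the functions on the right, realize $B$ as $\theta B'+\bar\theta G'$, where $B'$ has the law of $B_\theta$ and $G'\sim\gamma$ is independent of $B'$. Reversibility of the Gaussian transition kernel gives

$$L_s(x)=\int L_\theta(\theta x+\bar\theta y)\,d\gamma(y)=\int L_\theta(y)\,\bar\theta^{-p}\varphi\Big(\frac{y-\theta x}{\bar\theta}\Big)dy.$$

The last integrand, divided by $L_s(x)$, is the conditional density of $B'$ given $B=x$. Apply one derivative to $L_\theta$ in the first integral, change variables, and apply the remaining derivatives to the kernel. Since $(B'-\theta B)/\bar\theta=(\bar\theta B-G')/\theta$, we obtain, for $j\ge1$,

$$\frac{D_i^jL_s}{L_s}(B)=\theta\Big(\frac\theta{\bar\theta}\Big)^{j-1}\mathbb E\Big[\mathrm{He}_{j-1,i}\Big(\frac{\bar\theta B-G'}{\theta}\Big)q_i^T\zeta_\theta(B')\,\Big|\,B\Big].$$

Multiply (17) by $q_i$ and sum over $i$. The term $j=0$ is $P_r(B)$. The other terms add up to

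$$\mathbb E\Big[\sum_ia_iq_iq_i^T\zeta_\theta(B')\,\Big|\,B\Big],\qquad\text{where}\quad \max_i|a_i|\le C\{m(B)^{d-1}+m(G')^{d-1}\}$$

by (11). By (9), the norm of this vector is at most

$$Cm(B)^{d-1}\,\mathbb E[\|\zeta_\theta(B')\|\mid B]+C\,\mathbb E[m(G')^{d-1}\|\zeta_\theta(B')\|\mid B].$$

Here $d-1\ge1$. By (14) and contiguity, $m(B)=o_{\mathbb P}(1)$, so part (i) with $\theta$ in place of $s$ shows that the first term is $o_{\mathbb P}(1)$. By independence, the second term has expectation $C\,\mathbb Em(G')^{d-1}\,\mathbb E\|\zeta_\theta(B')\|\to0$. $\square$

### A.3. Proof of Theorem 2.2

**Proposition A.1.** *We have $\|\beta(W)\|=b_n+o_{\mathbb P}(1)$. For every sequence of measurable unit vector fields $u$,*

$$\sup_x\Big|\mathbb P\big(u(W)^T\{V-\beta(W)\}\le x\mid W\big)-\Phi(x)\Big|=o_{\mathbb P}(1).$$

*Proof.* By (11), $\nabla P_r=(r-1)\sum_i\mathrm{He}_{r-2,i}\,q_iq_i^T$. Hence (9), (13) and (14) give, for every fixed $s$,

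$$\mathbb E\|\nabla\pi_s(G)\|_{\rm op}^2\le C\delta_2^2+C\sum_{j=1}^{K-1}\mathbb E\,m(G)^{2j}\to0. \tag{18}$$

The Gaussian Poincaré inequality, $\operatorname{var}\chi(G)\le\mathbb E\|\nabla\chi(G)\|^2$, now gives $\operatorname{var}\|\beta(G)\|\to0$. As $\mathbb E\|\beta(G)\|^2=b_n^2$, we have $\|\beta(G)\|=b_n+o_{\mathbb P}(1)$. Contiguity transfers this statement to $W=B_\rho$.

For the second assertion, we add Gaussian noise to $V$ and remove it at the end. Let $G'\sim\gamma$ be independent of $(A,G)$, and put

$$U=\frac{V+G'}{\sqrt2},\qquad s^2=\rho^2+\frac{\bar\rho^2}{2}<1,\qquad\theta=\frac\rho s,\qquad B=\theta W+\bar\theta U.$$

Then $\bar\theta/\theta=\tau/\sqrt2$. As linear combinations of $(A,G,G')$, the vectors $B$ and $\bar\theta W-\theta U$ have orthonormal coefficient vectors, and their coefficients on $A$ are $s$ and $0$. They are therefore independent, with the laws of $B_s$ and $G$. It follows that $(W,U)$ has density

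$$L_s(\theta w+\bar\theta y)\,\varphi(w)\varphi(y). \tag{19}$$

By Lemma A.2(ii), its law is contiguous to $\gamma\otimes\gamma$.

Write $u=u(W)$ and define

$$T=u^T\{U-\beta(W)/\sqrt2\},\qquad \Delta=u^T\{\bar\theta\zeta_s(B)-\beta(W)/\sqrt2\}.$$

We first show that

$$\mathbb E[|\Delta|\mid W]=o_{\mathbb P}(1). \tag{20}$$

When $(W,U)\sim\gamma\otimes\gamma$, relation (12) gives

$$\mathbb E[\bar\theta\pi_s(B)\mid W]=(\bar\theta/\theta)\pi_\rho(W)=\beta(W)/\sqrt2.$$

Under this law, the Poincaré inequality in $U$ and (18) show that $u^T\{\bar\theta\pi_s(B)-\beta(W)/\sqrt2\}\to0$ in $L^2$. By contiguity, this variable tends to zero in probability under (19). Lemma A.2(iii) then gives $\Delta=o_{\mathbb P}(1)$. The event $\{\|\beta(W)\|\le b_n+1\}$ depends only on $W$ and has probability tending to one. On this event $|\Delta|\le\|\zeta_s(B)\|+C$, which is uniformly integrable. This proves (20).

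Let $\chi:\mathbb R\to[0,1]$ be continuous. The Stein equation $\psi'(x)-x\psi(x)=\chi(x)-\int\chi\,d\Phi$ has a $C^1$ solution with $|\psi|\le\sqrt{\pi/2}$ and $|\psi'|\le2$ (Chen, Goldstein, and Shao 2011, Lemma 2.4). Integrate by parts in $y$ in (19), along the direction $u(w)$ and with $w$ fixed. This gives

$$\mathbb E[T\psi(T)-\psi'(T)\mid W]=\mathbb E[\psi(T)\Delta\mid W].$$

No regularity of $u$ is needed, because $u$ does not depend on $y$. Taking the supremum over $\chi$ and using (20),

$$d_{\rm TV}\big(\mathcal L(T\mid W),N(0,1)\big)\le\sqrt{\pi/2}\;\mathbb E[|\Delta|\mid W]=o_{\mathbb P}(1). \tag{21}$$

Let $\nu_W$ be the conditional law of $u^T\{V-\beta(W)\}$. Since $u^TG'$ is standard normal and independent of $(W,V)$, the conditional law of $\sqrt2\,T$ is $\nu_W*N(0,1)$. For any deterministic laws $\nu_j$, the convergence $\nu_j*N(0,1)\to N(0,2)$ implies $\nu_j\to N(0,1)$ weakly, as one sees by dividing characteristic functions. The distribution functions then converge uniformly. Thus, for each $\varepsilon>0$, there is $\varepsilon'>0$ such that $d_{\rm TV}(\nu*N(0,1),N(0,2))<\varepsilon'$ forces the distribution function of $\nu$ to be uniformly within $\varepsilon$ of $\Phi$. Together with (21), this completes the proof. $\square$

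*Proof of Theorem 2.2.* The assertion about $\|\beta_n\|=\|\beta(\hat W)\|$ follows from Proposition A.1 and Lemma 2.1.

Take any sequence of rules, and let $\tilde e=1\{|u(\hat W)^T\hat V|\le z\}$. The same two results give

$$\limsup_n\mathbb P\big(\big||u(\hat W)^T\hat V|-z\big|\le\varepsilon\big)\le2\varepsilon\qquad\text{for every }\varepsilon>0.$$

Since $\hat\sigma/\sigma_n\to1$ in probability, (10) implies $\mathbb E|e_\eta-\tilde e|\to0$. Uniformly over measurable $\chi$ with $|\chi|\le1$, Lemma 2.1 gives

$$\mathbb E\Big[\chi(\hat W)\big\{\tilde e-\Psi(u(\hat W)^T\beta(\hat W))\big\}\Big]\le\mathbb E\Big|\mathbb P(|u(W)^TV|\le z\mid W)-\Psi(u(W)^T\beta(W))\Big|+o(1).$$

The right side tends to zero by Proposition A.1. Choose $\chi$ to be the sign of the conditional expectation, given $\hat W$, of the term in braces. Since the sequence of rules was arbitrary, (8) follows. $\square$

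### A.4. Proof of Theorem 2.1

We reduce the case of unbounded $b_n$ to Theorem 2.2 by passing to a subspace.

**Lemma A.3.** *Suppose that Assumptions 2.1 and 2.2 hold and $b_n\to\infty$. For every $b\in(0,\infty)$, there are $j_n\le p$ such that the design formed by the first $j_n$ columns of $Q$ satisfies both assumptions, and its value of $b_n$ tends to $b$.*

*Proof.* Let $S_{r,j}$ and $b_{n,j}$ refer to the first $j$ columns, with $S_{r,0}=b_{n,0}=0$. Then

$$S_{r,j}=\sum_{a_1,\dots,a_r\le j}\Big(\sum_iQ_{ia_1}\cdots Q_{ia_r}\Big)^2.$$

Every term of $S_{r,j}-S_{r,j-1}$ has some index equal to $j$. Fix that index and let the others range up to $p$. For $r\ge3$, this gives

$$0\le S_{r,j}-S_{r,j-1}\le r\sum_{i,l}Q_{ij}Q_{lj}H_{il}^{r-1}\le r\max_i\sum_l|H_{il}|^{r-1}\le rh_*^{r-2}.$$

The third inequality holds because the columns of $Q$ have unit length and the norm of a symmetric matrix is at most its largest absolute row sum. For $r=2$ the increment is $1$. Hence

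$$0\le b_{n,j}^2-b_{n,j-1}^2\le C(\delta_2^2+h_*)\to0.$$

For large $n$, let $j_n$ be the first index with $b_{n,j}\ge b$. Then $b_{n,j_n}\to b$. Deleting columns decreases the dimension and every leverage, so both assumptions are inherited. $\square$

*Proof of Theorem 2.1.* It suffices to prove (6) along subsequences on which $b_n$ has a limit in $[0,\infty]$.

If the limit is finite, Theorem 2.2 and $|\eta^T\beta_n|\le\|\eta\|\|\beta_n\|$ give

$$c_n\ge\mathbb E\Psi(\|\beta_n\|)+o(1)=\Psi(b_n)+o(1).$$

The rule $\eta=\beta_n$, with a fixed nonzero choice when $\beta_n=0$, attains this bound.

If $b_n\to\infty$, fix $b<\infty$ and apply Lemma A.3. Every selection rule for the smaller design is a selection rule for $X$. The finite case therefore gives $\limsup c_n\le\Psi(b)$. Letting $b\to\infty$ shows that $c_n\to0$.

Finally, (7) is equivalent to $b_n\to0$, because all terms of $b_n^2$ are nonnegative. $\square$

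### A.5. Proof of Corollary 2.2

We have $p\le nh_*=o(n)$, so Assumption 2.1 holds with $\sigma_n=\sigma$. Assumption 2.2(a) holds with $K=3$. Moreover, $S_3=O(1)$ and $S_4\le h_*\sum_{i,j}|H_{ij}|^3\to0$.

Expanding the fourth moment gives $\mathbb E(H\epsilon)_i^4\le Ch_i^2$, so $n^{-1}\sum_i|(H\epsilon)_i|^3=o_{\mathbb P}(1)$. The residual vector is $\epsilon-H\epsilon$. Hölder's inequality and the law of large numbers thus give $\hat\kappa_3\to\kappa_3$ in probability, and hence $\hat b-b_n=o_{\mathbb P}(1)$.

Along any subsequence with $b_n\to b$, the critical value $\hat z$ converges in probability to the solution $z_b$ of $\Phi(z_b-b)-\Phi(-z_b-b)=1-\alpha$. Theorem 2.1 holds at every level, and so for every fixed positive critical value. Apply it at $z_b\pm\varepsilon$, use monotonicity of coverage in the critical value, and let $\varepsilon\downarrow0$. $\square$

### A.6. Proof of Theorem 2.3

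Let $c_n'$ be the infimum of the coverage over the matrices $\tilde X$ and subset rules described in the theorem. It suffices to show that $c_n'\le\Psi(b_n/\sqrt\pi)+o(1)$ along subsequences with $b_n\to b\in[0,\infty]$. For $b=0$, this follows from Theorem 2.2.

Suppose $0<b<\infty$. Since $S_r\le ph_*^{r-2}$, we have $b_n^2\le Cp(\delta_2^2+h_*)$, and so $p\to\infty$. For an orthogonal matrix $O=(o_1,\dots,o_p)$, define

$$\tilde X=Q\Big(o_1,\dots,o_{p-1},\sum_{j=1}^po_j\Big),\qquad M=\{p\}\cup\{j<p:o_j^T\beta(\hat W)\le0\}.$$

The vector $\eta_M$ is a positive multiple of the residual of column $p$ after regression on the other selected columns. This residual is $Q(o_p+\sum_{j\notin M}o_j)$. Writing $y=O^T\beta(\hat W)$, we obtain

$$\frac{\eta_M^T\beta_n}{\|\eta_M\|}=\frac{y_p+\sum_{j<p}(y_j)_+}{\{1+\sum_{j<p}1\{y_j>0\}\}^{1/2}}.$$

Draw $O$ from Haar measure, independently of the data. Given $\hat W$, the vector $y$ has the law of $\|\beta_n\|N/\|N\|$ with $N\sim\gamma$. By the law of large numbers, the displayed ratio converges in probability to

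$$b\,\frac{\mathbb E(N_1)_+}{\sqrt{1/2}}=\frac b{\sqrt\pi}.$$

Since (8) is uniform over rules, the coverage averaged over $O$ tends to $\Psi(b/\sqrt\pi)$. For each $n$, some nonrandom $O$ has coverage no larger than this average.

If $b=\infty$, apply the construction to the subspace in Lemma A.3 with an arbitrary finite limit $b'$. Append the other columns of $Q$ as variables that are never selected. This gives $\limsup c_n'\le\Psi(b'/\sqrt\pi)$, and we let $b'\to\infty$. $\square$

## Appendix B. Supporting Calculations

### B.1. Designs with iid Entries

Let $x_i^T$ be the rows of $X$, let $\Gamma_i=X^TX-x_ix_i^T$, and let $\lambda_n=p^k/n^{k-1}$. With probability at least $1-2e^{-t^2}$, all singular values of $X$ lie within $C(\sqrt p+t)$ of $\sqrt n$ (Vershynin 2018, Theorem 4.6.1). Thus $\lambda_{\min}(X^TX)/n\to1$ in probability. Applying the same bound after deleting each row shows that the event $\mathcal E=\{\min_i\lambda_{\min}(\Gamma_i)\ge n/2\}$ has probability tending to one.

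Suppose first that $\lambda_n\to\lambda<\infty$. Uniformly in $i$,

$$h_i\le(1+o_{\mathbb P}(1))\|x_i\|^2/n,\qquad\text{and}\qquad\mathbb E\|x_i\|^{l}\le C_lp^{l/2}.$$

Hence $\sum_ih_i^{k+1}=O_{\mathbb P}(\lambda_np/n)$, so $h_*=o_{\mathbb P}(1)$. By Jensen's inequality and $\sum_ih_i=p$,

$$\lambda_n\le\sum_ih_i^k\le(1+o_{\mathbb P}(1))\,\lambda_n\cdot\frac1n\sum_i(\|x_i\|^2/p)^k.$$

The last average is $O_{\mathbb P}(1)$. If $\lambda>0$, then $p\to\infty$ and the average tends to one in $L^1$. In either case, $\sum_ih_i^k\to\lambda$ in probability.

For $i\ne j$, the Sherman–Morrison formula gives $|H_{ij}|\le|x_i^T\Gamma_i^{-1}x_j|$ whenever $\Gamma_i$ is invertible. The sub-Gaussian vector $x_i$ is independent of $(\Gamma_i,x_j)$. Conditioning on the latter pair gives

$$\mathbb E\Big[1_{\mathcal E}\sum_{i\ne j}|H_{ij}|^l\Big]\le C_l\,p^{l/2}/n^{l-2}. \tag{22}$$

For $l=k$ the right side is $C\lambda_n^{1/2}n^{(3-k)/2}$, which tends to zero if $\lambda=0$ or $k\ge4$.

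If $k=3$ and the entries are symmetrically distributed, multiply the rows of $X$ by independent random signs. This preserves the law of $X$. Given the original rows, the new value of $\sum_{i\ne j}H_{ij}^3$ has second moment $2\sum_{i\ne j}H_{ij}^6$, which is $o_{\mathbb P}(1)$ by (22).

In all these cases $S_k\to\lambda$ in probability. Also, $S_{k+1}\le h_*\sum_{i,j}|H_{ij}|^k=o_{\mathbb P}(1)$. Theorem 2.1 with $K=k$, applied along almost surely convergent subsequences, gives $c_n\to\Psi(b(\lambda))$ in probability.

Finally, suppose $\lambda_n\to\infty$. Fix $\lambda>0$ and retain only the first $\lfloor(\lambda n^{k-1})^{1/k}\rfloor$ columns. For this smaller design, $h_*\to0$ and $\sum_ih_i^k\to\lambda$ in probability. By (22) and Markov's inequality,

$$\limsup_n\mathbb P(S_k<\lambda/2)\le C\lambda^{-1/2},$$

where $C$ does not depend on $\lambda$. Theorem 2.1 for the smaller design gives $c_n\le\Psi(b(\lambda/2))+o_{\mathbb P}(1)$ outside this event. Letting $\lambda\to\infty$ shows that $c_n\to0$ in probability.

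### B.2. Sharpness of the Moment Condition

Fix $a$ with $\max(q,K+1)<a<2K$. Let $F=(1-\varepsilon)F_0+\varepsilon F_1$, where $F_1$ is a symmetric Pareto law with tail index $a$. Take the density of $F_0$ to be the standard normal density plus an even polynomial restricted to $[-1,1]$. Choose this polynomial, of degree at most $K+1$, so that the moments of $F$ of orders $0,\dots,K+1$ agree with those of $N(0,1)$. These are linear equations with an invertible Gram matrix, and their solution is $O(\varepsilon)$. Hence $F_0$ is a probability law for small $\varepsilon>0$.

Take $\mu=0$, $\hat\sigma=\sigma=1$, and a one-way layout with $p=N^{K-1}$ groups of size $N\to\infty$. Let the columns of $Q$ be the normalized group indicators. Then $h_*=1/N$, $\sum_ih_i^K=1$ and $b_n=0$.

Choose $0<t<K/a-1/2$. By Lévy's inequality for independent symmetric summands,

$$\mathbb P(|A_j|>N^t)\ge\tfrac12\,\mathbb P\Big(\max_{i\le N}|\epsilon_i|>N^{t+1/2}\Big)\ge C^{-1}N^{1-a(t+1/2)}.$$

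The $A_j$ are independent, and $p$ times the right side diverges. Thus $\max_j|A_j|>N^t$ with probability tending to one, whereas $\max_j|G_j|=O_{\mathbb P}(\sqrt{\log N})$.

Select the group $\hat\jmath$ whose mean of $f(Y)$ is largest in absolute value, that is, the group maximizing $|W_j|$. Since $V=\tau W-G/\rho$, we have $|V_{\hat\jmath}|\to\infty$ in probability. The coverage of the interval for the selected group mean therefore tends to zero.
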